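# A short proof of irreducibility for Hardy-Weinberg tables with structural zeros

Claude

*Autonomous unpublished manuscript*

## Summary

Exact tests of Hardy-Weinberg proportions require random genotype tables with given allele counts. For the case where some genotypes are forbidden, Huber, Chen, Dinwoodie, Dobra and Nicholas proposed a Markov chain whose moves are folded circuits of a complete bipartite graph. We give a short, self-contained proof of their theorem that this chain is irreducible, for all allele counts and every set of forbidden genotypes. We draw two tables as two pairings of the same gene copies and follow one cycle until an allele recurs after an even number of steps. This replaces the original proof, which has a gap. We also verify their two direct samplers for tables without structural zeros. Their bounds on the number of uniforms follow under their assumption that a hypergeometric draw costs at most 2.65 uniforms on average.

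*Some key words:* Hardy-Weinberg; Markov Basis; Structural Zero; Perfect Matching; Direct Sampling

## 1 Hardy-Weinberg Tables

Consider $N$ individuals typed at a locus with alleles $A_1,\ldots,A_m$. Between them they carry $2N$ gene copies, of which $f_i$ are of type $A_i$. Write $\mathbf F=(f_1,\ldots,f_m)$ and $T_m=\{(i,j):1\le j\le i\le m\}$. A *table* is an array $g$ of nonnegative integers indexed by $T_m$, where $g_{ij}$ counts the individuals of genotype $A_iA_j$. The tables with allele counts $\mathbf F$ form the set

$$S_{\mathbf F}=\Big\{g:\ 2g_{ii}+\sum_{j>i}g_{ji}+\sum_{j<i}g_{ij}=f_i\ \text{ for all } i\Big\}.\tag{1}$$

Place the gene copies uniformly at random in a $2\times N$ array, and read each column as an individual. The law $\pi$ of the resulting table is called *Hardy-Weinberg proportions*. It is the null distribution in the exact test of Guo & Thompson (1992).

Huber et al. (2003) state two theorems on simulating such tables, and we keep their numbering. Theorem 1 counts the uniforms used by two direct samplers; see also Huber et al. (2006). Theorem 2, the one they accompany with a formal proof, is our main subject.

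**Structural zeros** Let $I_0\subseteq T_m$ be any set of forbidden genotypes, and let

$$\Gamma(\mathbf F,I_0)=\{g\in S_{\mathbf F}: g_{ij}=0\text{ for all }(i,j)\in I_0\}.\tag{2}$$

Theorem 2 gives explicit moves that connect this set. The original proof unfolds triangular tables into square ones, invokes the corresponding theorem for rectangular tables (see Diaconis & Sturmfels, 1998; Aoki & Takemura, 2002), and symmetrizes the resulting path. Section 2 shows that the last step fails as written. Huber et al. also credit Takemura & Aoki (2002) with the same moves and a different argument, which we have not seen.

**Alternating walks** A table is a multigraph with loops on the $m$ alleles, so results on graphs with given degrees are relevant. The algebraic route goes through even closed walks and the toric ideal of a graph (Villarreal, 1995; Ohsugi & Hibi, 1999; Ogawa et al., 2011).

The simplest earlier argument we know, and the closest to ours, is in Erdős, Király & Miklós (2013, Proposition 2.1 and Lemmas 3.1 and 3.3). Erdős, Kiss, Miklós & Soukup (2013) use it with forbidden edges. It is written for simple graphs but adapts to tables, and it has three steps.

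1. Decompose the difference of two graphs into alternating closed trails by Euler's method, which tracks the unused edges of each color at each vertex.
2. Show that a trail can be split where it revisits a vertex at even distance.
3. Choose a decomposition with as many trails as possible.

In Section 4 we walk on gene copies rather than on alleles. Each copy has one partner in each table, so the walk is forced and there are no unused edges to track. Its first even recurrence is already a legal move, so no splitting lemma or extremal choice is needed.

The ingredients are classical. Treating a multigraph as a pairing is the configuration model (Bollobás, 1980). Matching edge ends of opposite colors is a standard way to build the alternating trails of Kotzig (1968). Stopping at the first self-intersection is the usual device for rectangular tables, used recently by Nie et al. (2026). Our contribution is to combine these into a direct proof of Theorem 2.

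## 2 The Obstacles

Two small examples show why the rectangular theory does not transfer directly. Write $[ij]=[ji]$ for the table consisting of one individual of genotype $A_iA_j$, where $i=j$ is allowed. The proofs do not depend on this section.

**Example 1. Symmetrizing a path**

Let $g=[11]+[22]$ and $h=2[12]$. Their unfolded square tables, and the circuit vector that joins these in two steps, are

$$g^s=\begin{pmatrix}2&0\\0&2\end{pmatrix},\qquad h^s=\begin{pmatrix}0&2\\2&0\end{pmatrix},\qquad v=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The original proof replaces each step $v$ by $v+v^{\mathsf T}$. The path then ends at $2h^s-g^s$, which has a negative diagonal. Using $(v+v^{\mathsf T})/2$ restores the endpoint, but the intermediate triangular table becomes $\frac12[11]+[12]+\frac12[22]$, which is not integral.

**Example 2. Walking on alleles**

Let $g=[13]+[34]+[24]$ and $h=[33]+[44]+[12]$. The closed walk $3,4,4,3,3$ alternates between genotypes of $g$ and genotypes of $h$, and it stops at its first even recurrence. However, the move it describes removes two individuals $A_3A_4$ from $g$, which has only one.

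A walk around a cycle of gene copies cannot use an individual twice. Here it reads $1,3,3,4,4,2,1$ and takes $g$ to $h$ in one move.

## 3 Direct generation of tables

For completeness we first prove Theorem 1. The argument is a condensed form of that of Huber et al. (2003), and we claim no new idea in it. Section 4 is independent of this section.

**Sampling without replacement** Let $HG(s,r,t)$ be the law of the number of marked items among $t$ drawn without replacement from $s$ items, $r$ of which are marked. Let $\mathrm{Deal}(t;u_1,\ldots,u_r)$ be the law of the type counts $(x_1,\ldots,x_r)$ when $t$ items are drawn without replacement from a pool with $u_j$ items of type $j$. Given $x_1,\ldots,x_{j-1}$,

$$x_j\sim HG(u_j+\cdots+u_r,\ u_j,\ t-x_1-\cdots-x_{j-1}).$$

The last count is forced, so a deal takes $r-1$ hypergeometric draws.

The two methods below follow the verbal descriptions of Huber et al. Their printed pseudocode has some slips; for instance, its $a_i$ in Method 2 need not sum to $N$.

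**Method 1**

*Input:* $N,f_1,\ldots,f_m$

1. **For** $i$ from 1 to $m-1$
2. &emsp;**Choose** $a\leftarrow HG(2N,N,f_i)$
3. &emsp;**Choose** $g_{ii}\leftarrow HG(N,a,f_i-a)$
4. &emsp;**Choose** $(g_{i+1,i},\ldots,g_{mi})\leftarrow \mathrm{Deal}(f_i-2g_{ii};f_{i+1},\ldots,f_m)$
5. &emsp;**Let** $N\leftarrow N-f_i+g_{ii}$, and $f_j\leftarrow f_j-g_{ji}$ for all $j>i$
6. **Let** $g_{mm}\leftarrow N$ and return $g$

**Method 2**

*Input:* $N,f_1,\ldots,f_m$

1. **Choose** $a\leftarrow\mathrm{Deal}(N;\mathbf F)$ and **let** $b\leftarrow\mathbf F-a$
2. **For** $i$ from 1 to $m$
3. &emsp;**Choose** $(n_{i1},\ldots,n_{im})\leftarrow\mathrm{Deal}(a_i;b)$ and subtract this vector from $b$
4. Return $\sum_{i,j}n_{ij}[ij]$

**THEOREM 1** (Huber et al., 2003). *Both methods return a table with law $\pi$. Suppose that a hypergeometric draw uses at most 2.65 uniforms on average, whatever its parameters. Then the expected number of uniforms is at most $1.33(m^2+m)$ for Method 1 and at most $2.65(m^2+m)$ for Method 2.*

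*Remark 1.* The constant 2.65 is also a premise of the original theorem, where it is taken from experiments of Stadlober & Zechner (1999).

*Proof.* Uncover the random $2\times N$ array in stages. Given the contents of the uncovered slots, the remaining copies are uniformly arranged in the remaining slots.

For Method 1, the copies of $A_1$ occupy a uniform set of $f_1$ slots, so the number $a$ in the top row is $HG(2N,N,f_1)$. Given their positions in the top row, the other $f_1-a$ occupy a uniform subset of the bottom row. Hence $g_{11}$ is $HG(N,a,f_1-a)$. Given all positions of $A_1$, the $f_1-2g_{11}$ slots opposite a lone $A_1$ hold a sample without replacement from the other copies, which is line 4. Given the $f_1-g_{11}$ columns that contain $A_1$, the other columns form a uniform array on $m-1$ alleles. Induction on $m$ completes the argument, with line 6 as the case $m=1$.

For Method 2, the allele counts $a$ of the top row have law $\mathrm{Deal}(N;\mathbf F)$. Given that row, uncover the slots below the copies of $A_1$, then those below the copies of $A_2$, and so on. These are the deals in line 3.

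Method 1 makes $\sum_{i=1}^{m-1}(m-i+1)=(m^2+m)/2-1$ hypergeometric draws, and Method 2 makes $(m+1)(m-1)$. Multiplying by 2.65 gives the bounds. □

## 4 The Markov Chain

A *circuit* $c$ of the complete bipartite graph $K_{m,m}$ is given by distinct rows $i_1,\ldots,i_k$ and distinct columns $j_1,\ldots,j_k$, with $k\ge2$. Let $\mathcal C_m$ be the set of circuits. With $i_{k+1}=i_1$ and $e_{ij}$ the matrix units, put

$$v_c=\sum_{a=1}^k\big(e_{i_aj_a}-e_{i_{a+1}j_a}\big).$$

The *fold* of a square matrix $v$ is the triangular array with $F(v)_{ii}=v_{ii}$ and $F(v)_{ij}=v_{ij}+v_{ji}$ for $j<i$. Thus $F(e_{ij})=[ij]$, and

$$F(v_c)=[i_1j_1]-[j_1i_2]+[i_2j_2]-\cdots+[i_kj_k]-[j_ki_1].\tag{3}$$

**THEOREM 2** (Huber et al., 2003). *For every $\mathbf F$ and every $I_0\subseteq T_m$, any two tables in $\Gamma(\mathbf F,I_0)$ are joined by a path in $\Gamma(\mathbf F,I_0)$ whose steps belong to*

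$$\{\pm F(v_c):\ c\in\mathcal C_m,\ F(v_c)\text{ vanishes on }I_0\}.\tag{4}$$

*That is, the Markov chain with these increments is irreducible.*

*Remark 2.* Our circuits repeat no row and no column. Allowing repetitions would only enlarge (4), so the theorem holds under either reading of the word.

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $g,h\in\Gamma(\mathbf F,I_0)$. Take $2N$ points, $f_i$ of them labeled $i$. Pair them with red edges according to the genotypes in $g$, and again with blue edges according to those in $h$. Every point meets one edge of each color, so the edges form alternating cycles of even length, possibly of length two.

Walk around one cycle, and stop the first time a label recurs after an even number of steps. This happens at the latest when the cycle closes, so no edge is used twice. The stretch between the two occurrences reads

$$i_1,\ j_1,\ i_2,\ j_2,\ \ldots,\ i_k,\ j_k,\ i_1\qquad(k\ge1).$$

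The $i_a$ are distinct and the $j_a$ are distinct, since otherwise we would have stopped sooner.

Let $p$ and $q$ be the tables formed by the red and the blue edges of this stretch. They have the same allele counts. They also satisfy $p\le g$ and $q\le h$ entrywise, so both vanish on $I_0$. If $k=1$ then $p=q$, and otherwise $q-p$ belongs to (4), by (3). Hence $g-p+q$ lies in $\Gamma(\mathbf F,I_0)$ and is at most one step from $g$.

The tables $g-p$ and $h-q$ have $N-k$ individuals, have equal allele counts, and vanish on $I_0$. By induction a path joins them. Adding $q$ to every table on it gives a path in $\Gamma(\mathbf F,I_0)$ from $g-p+q$ to $h$. □

## 5 Conclusions

Once two tables are drawn on the same gene copies, irreducibility follows from one forced walk and an induction on the population size. Homozygotes, repeated genotypes and individuals common to both tables need no separate treatment. Structural zeros are respected because every individual the path creates is taken from the target table.

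Compared with the original proof, this removes both the appeal to rectangular tables and the faulty symmetrization. The gain over the alternating trail argument is smaller, since that argument is already elementary: we dispense with its Euler decomposition, its splitting lemma and its extremal choice.

Each move in the proof settles at least two individuals, so any two tables are at most $N/2$ moves apart. The argument gives no bound on the mixing time.
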